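# Successive Refinement of the Information Bottleneck: Short Proofs of the Convex Hull Characterisation and of the Binary Case

Claude

*Autonomous unpublished manuscript*

**Abstract:** An information bottleneck (IB) problem is successively refinable when a coarse optimal representation can be enlarged into a finer optimal one. For finite alphabets, Charvin, Catenacci Volpi and Polani characterised two-stage refinement by an inclusion of convex hulls, which is necessary, and is sufficient when the finer decoder is injective. They deduced that two-stage refinement always holds if the source and the relevancy variable are both binary. We give short, self-contained proofs of both results. The characterisation is read off one matrix equation. The binary case follows from an exchange of probability mass between two optimal representations, with no Lagrange multiplier, convex envelope or derivative. The same exchange covers a binary source with any finite relevancy alphabet and any finite number of stages.

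**Keywords:** information bottleneck; successive refinement; Blackwell order; exchange argument

## 1. Introduction

### 1.1. Conceptualisation and Organisation Outline

Suppose that a system observes a source $X$ in order to learn about a relevancy variable $Y$, and can afford to retain only $\lambda$ bits about what it sees. Its best representations $T$ solve the *information bottleneck* (IB) problem [1]:

$$
\underset{q(T|X)\,:\;T-X-Y,\;\; I(X;T)\le\lambda}{\arg\max}\; I(Y;T). \tag{1}
$$

If the budget later grows from $\lambda_1$ to $\lambda_2$, the system would like to become optimal again just by adding to what it has stored. When this is possible, one speaks of *successive refinement* (SR).

The theory of exact SR developed by Charvin, Catenacci Volpi and Polani [2] centres on a convex hull characterisation (their Proposition 4) and on its application to binary variables (their Proposition 5). We prove both in full, and neither proof depends on the other.

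For the characterisation, we keep the linear algebra that underlies the original proof, but take as unknown the channel from the fine representation to the coarse one. Necessity, sufficiency and uniqueness then come from a single equation.

For the binary case, we take a different route. Start with a fine and a coarse optimal representation. Merge symbols of the fine one, and at the same time split symbols of the coarse one by the opposite amounts, until the two have swapped complexities. Their total relevance has not changed. Neither can exceed the optimum at its new complexity, so both are still optimal.

Sections 1.2 and 1.3 cover earlier work and notation, Section 2 contains the proofs, and Sections 3 and 4 discuss their scope. Appendix A, on which nothing else depends, shows that strict concavity of the information curve can replace injectivity as a sufficient assumption.

### 1.2. Related Work

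The Markov chain description of SR comes from rate-distortion theory [3], and was carried over to the IB in [4–6]. Refinability of a uniform binary source with a binary symmetric channel $p(Y|X)$ appears in [5,6]. The link between convex hulls and Blackwell's comparison of experiments [7], under an independence assumption on the posteriors, is also studied in [8].

For general binary $X$ and $Y$, the proof in [2] first sets aside deterministic channels. It then combines the convex duality and second-derivative analysis of Witsenhausen and Wyner [9], a monotonicity property of convex envelopes [10], a reduction to two symbols, and the convex hull characterisation. Tang and Chen [11] recently showed, by a separating hyperplane and a curvature computation, that two symbols suffice for a binary source and any finite $Y$. Our exchange argument needs none of these steps.

The closest earlier results are in economics. Yoder [12] proved that, with two states, optimal experiments increase in the Blackwell order as information becomes cheaper; see also [13,14]. The shortest proof that we know is Wang's ([15], Lemma 2). It compares supporting lines of two concave envelopes, deduces the convex order, and invokes Blackwell's theorem to obtain a channel. That argument applies to the IB Lagrangian at two distinct positive multipliers, for any finite $Y$, so we do not claim the passage to non-binary $Y$ as a new phenomenon. To reach the constrained problem (1) from there, one must still produce the multipliers, and deal with budgets that share a multiplier or have no positive one. Our proof works on (1) directly and builds the channel explicitly.

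Its ingredients are classical. Describing a representation by the law of its posterior is standard [7,9]. Our merging step reverses a mean-preserving spread [16] and is a fusion in the sense of [17]. The chord argument is that of the cut criterion [18], and the termination count follows the proof of majorisation by transfers [19]. What we contribute is their combination with the complementary profile (6), which certifies optimality without duality.

### 1.3. Technical Preliminaries

#### 1.3.1. Notations and Conventions

As in the two results of [2] that we reprove, all alphabets are finite, and symbols of probability zero are deleted. The distribution $p(X,Y)$ is fixed. A *representation* is a variable $T$ with $T-X-Y$. It is specified by $q(X,T)$, and its *decoder* is $q(X|T)$. The decoder is *injective* if the vectors $q(X|t)$ are linearly independent.

A *bottleneck of parameter $\lambda$* is a solution to (1). We call $T'$ a *post-processing* of $T$ if $q(x,t')=\sum_t q(x,t)K(t,t')$ for some channel $K$. We write $\delta_u$ for the unit mass at $u$, and $\mathbf 1$ for a vector of ones.

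#### 1.3.2. General Facts and Notions

The only fact about the IB that we import is that (1) is well posed: for every $\lambda\ge0$, the maximum is attained by a representation with at most $|\mathcal X|+1$ symbols [9]. We denote this maximum by $I_Y(\lambda)$. The graph of $I_Y$ is the *information curve*.

## 2. Exact Successive Refinement of the IB

### 2.1. Formal Framework

**Definition 1** ([2], Definition 5)**.** *Let $0<\lambda_1<\dots<\lambda_n$. We say that SR holds for $(\lambda_1,\dots,\lambda_n)$ if there are variables $T_1,S_2,\dots,S_n$ such that, with $T_i:=(T_{i-1},S_i)$ for $i\ge2$, each $T_i$ is a bottleneck of parameter $\lambda_i$.*

We use the following known reformulation, and include its proof for completeness.

**Proposition 1.** *SR holds for $(\lambda_1,\dots,\lambda_n)$ if and only if there are bottlenecks $T_1,\dots,T_n$ with these parameters such that each $T_{i-1}$ is a post-processing of $T_i$.*

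**Proof.** In Definition 1, $T_{i-1}$ is a function of $T_i$. Conversely, running the post-processing channels in sequence gives a Markov chain $Y-X-T_n-\dots-T_1$. The tuple $(T_1,\dots,T_i)$ is then a representation with the same mutual informations with $X$ and with $Y$ as $T_i$. It is therefore a bottleneck of parameter $\lambda_i$, and we can take $S_i:=T_i$. □

### 2.2. The Convex Hull Characterisation

The condition introduced in [2] is

$$
\operatorname{Hull}\{q(X|t_1):t_1\in\mathcal T_1\}\;\subseteq\;\operatorname{Hull}\{q(X|t_2):t_2\in\mathcal T_2\}. \tag{2}
$$

**Proposition 2** ([2], Proposition 4)**.** *Let $X,Y$ have finite alphabets, and let $0<\lambda_1<\lambda_2$.*

*(i) If SR holds for $(\lambda_1,\lambda_2)$, then some bottlenecks $T_1,T_2$ with these parameters satisfy (2).*

*(ii) If bottlenecks $T_1,T_2$ with these parameters satisfy (2), and $q(X|T_2)$ is injective, then SR holds for $(\lambda_1,\lambda_2)$. Moreover, exactly one distribution of $(X,T_1,T_2)$ has marginals $q(X,T_1)$ and $q(X,T_2)$ and satisfies $X-T_2-T_1$.*

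**Proof.** Let $M_i$ be the matrix $q(x,t_i)$, with rows indexed by $x$. A distribution with marginal $M_2$ that satisfies $X-T_2-T_1$ has the form $M_2(x,t_2)K(t_2,t_1)$ for a unique channel $K$, and its $(X,T_1)$-marginal is $M_2K$. So the distributions in (ii), and equally the post-processing channels from $T_2$ to $T_1$, correspond to the solutions of

$$
M_2K=M_1,\qquad K\ge0,\qquad K\mathbf 1=\mathbf 1. \tag{3}
$$

The first two conditions can be met exactly when every column of $M_1$ is a non-negative combination of columns of $M_2$. After normalising the columns, this is (2). With Proposition 1, this proves (i).

If the decoder is injective, so is $M_2$. The first condition then has at most one solution, and it implies the third, because

$$
M_2(K\mathbf 1)=M_1\mathbf 1=p(X)=M_2\mathbf 1 .
$$

With Proposition 1, this proves (ii). □

### 2.3. The Case $|\mathcal X|=2$

**Proposition 3.** *Let $|\mathcal X|=2$, and let $\mathcal Y$ be finite. For $0<\lambda_1<\lambda_2$, every bottleneck of parameter $\lambda_2$ has a post-processing that is a bottleneck of parameter $\lambda_1$. Consequently, SR holds for every $n$ and all $0<\lambda_1<\dots<\lambda_n$.*

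Proposition 5 of [2] is the SR statement for $|\mathcal Y|=2$ and $n=2$.

Take $\mathcal X=\{0,1\}$. The *profile* of a representation $T$ is the law of its posterior $U:=q(X=1|T)$. Profiles are exactly the finitely supported distributions $\mu$ on $[0,1]$ with mean $p(X=1)$. Indeed, any such $\mu$ is realised by drawing $T\sim\mu$, then $X\sim\mathrm{Bernoulli}(T)$, then $Y$ from $p(Y|X)$.

Complexity and relevance are linear in the profile:

$$
I(X;T)=C(\mu):=\sum_u\mu(u)c(u),\qquad I(Y;T)=R(\mu):=\sum_u\mu(u)r(u). \tag{4}
$$

Here $c(u):=H(X)-H(\mathrm{Bernoulli}(u))$ and $r(u):=H(Y)-H\big(u\,p(Y|1)+(1-u)\,p(Y|0)\big)$. We will use only that $c$ is convex.

Call $\rho$ a *coarsening* of $\mu$ if every representation with profile $\mu$ has a post-processing with profile $\rho$. This relation is reflexive and transitive.

The basic coarsening is a *merge*. Let $a<m<b$, with $m=\theta a+(1-\theta)b$, and let $\rho$ be a profile with positive mass at $a$ and $b$. For any $\varepsilon\ge0$ that leaves all masses non-negative, set

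$$
\rho_\varepsilon:=\rho+\varepsilon\big(\delta_m-\theta\delta_a-(1-\theta)\delta_b\big). \tag{5}
$$

To obtain $\rho_\varepsilon$ by post-processing, compute $U$, then relabel $a$ as $m$ with probability $\varepsilon\theta/\rho(a)$, and $b$ as $m$ with probability $\varepsilon(1-\theta)/\rho(b)$. Given that a relabelling occurs, $X=1$ has probability $\theta a+(1-\theta)b=m$. So the output is still its own posterior, and its law is $\rho_\varepsilon$.

**Lemma 1.** *Let $\mu,\nu$ be profiles with $C(\mu)\ge C(\nu)$. Then $\mu$ has a coarsening $\rho$ such that $C(\rho)=C(\nu)$ and, for every $u$, the mass $\rho(u)$ lies between $\mu(u)$ and $\nu(u)$.*

**Proof.** Start from $\rho=\mu$, and repeat the following step as long as $C(\rho)>C(\nu)$.

The difference $d:=\rho-\nu$ satisfies $\sum_u d(u)=\sum_u d(u)u=0$ and $\sum_u d(u)c(u)>0$. Let $a$ and $b$ be the smallest and largest points where $d>0$. We have $a<b$, since otherwise $\delta_a-d/d(a)$ would be a distribution with mean $a$, and Jensen's inequality would give $\sum_u d(u)c(u)\le0$. If $\ell$ is the affine function that agrees with $c$ at $a$ and $b$, then

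$$
\sum_u d(u)\big(c(u)-\ell(u)\big)>0 .
$$

The terms at $a$ and $b$ vanish. Outside $[a,b]$ we have $d\le0$ and $c\ge\ell$, so no term there is positive. Hence some $m\in(a,b)$ gives a positive term, and since $c(m)\le\ell(m)$, we get $d(m)<0$.

Thus $\rho$ exceeds $\nu$ at $a$ and $b$, and falls short of it at $m$. The merge (5) moves all three masses towards those of $\nu$. Increase $\varepsilon$ from $0$ until either $C(\rho_\varepsilon)=C(\nu)$ or one of the three masses reaches that of $\nu$, and replace $\rho$ by $\rho_\varepsilon$.

Each step keeps $\rho$ between $\mu$ and $\nu$, and either ends the process or reduces the finite number of points where $\rho\ne\nu$. So the process ends, with $C(\rho)=C(\nu)$. □

**Proof of Proposition 3.** Let $\mu$ be the profile of the given bottleneck of parameter $\lambda_2$, and $\nu$ that of any bottleneck of parameter $\lambda_1$. If $C(\mu)<C(\nu)$, then $\mu$ already meets the smaller budget, so it is optimal for that budget too.

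Otherwise, take $\rho$ from Lemma 1 and form its complement

$$
\rho':=\mu+\nu-\rho. \tag{6}
$$

It is non-negative, with total mass $1$ and mean $p(X=1)$, so it is a profile. By linearity, $C(\rho')=C(\mu)\le\lambda_2$. The optimality of $\mu$ gives $R(\rho')\le R(\mu)$, which by linearity says

$$
R(\rho)\ge R(\nu).
$$

Since also $C(\rho)=C(\nu)\le\lambda_1$, the coarsening $\rho$ is the profile of a bottleneck of parameter $\lambda_1$.

For $n$ stages, start from any bottleneck of parameter $\lambda_n$, post-process it $n-1$ times in this way, and apply Proposition 1. □

**Remark 1.** *In [2], bottlenecks are taken to satisfy $I(X;T)=\lambda$. Our proof does not need this convention, but it respects it, because $C(\rho)=C(\nu)$. Deterministic channels, linear pieces of the information curve and the endpoint $\lambda=H(X)$ need no separate treatment.*

## 3. Limitations and Future Work

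Lemma 1 relies on the posteriors lying on a line, and its analogue fails for $|\mathcal X|\ge3$. Take two-point profiles $\mu,\nu$ with $C(\mu)>C(\nu)$ whose segments cross only at $p(X)$. A coarsening $\rho$ of $\mu$ is supported on the segment of $\mu$, so it gives no mass to the points of $\nu$. If it also lies between $\mu$ and $\nu$, then $\rho\le\mu$, and hence $\rho=\mu$.

The complement argument (6), by contrast, is valid for any finite source. It could therefore serve for other families of problems in which a suitable coarsening can be found.

We have not revisited the Gaussian case, the deterministic case for non-binary sources, or the soft SR studied in [2].

## 4. Conclusions

For finite alphabets, the convex hull condition is the post-processing equation (3) with its row-sum constraint removed, and an injective decoder restores that constraint. For a binary source, refinability follows from the linearity of both mutual informations in the profile and the convexity of $c$. Convexity lets a fine bottleneck be merged towards a coarse one, and linearity shows that the result is optimal.

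## Appendix A. Strict Concavity in Place of Injectivity

The following proves the equivalence between SR and item (i) in Conjecture 2 of [2]. It does not address item (ii) of that conjecture.

**Proposition A1.** *Let $X,Y$ have finite alphabets, let $I_Y$ be strictly concave on $[0,H(X)]$, and let $0<\lambda_1<\lambda_2$. Then SR holds for $(\lambda_1,\lambda_2)$ if and only if some bottlenecks with these parameters satisfy (2).*

**Proof.** Necessity is Proposition 2(i). Conversely, (2) provides $K\ge0$ with $M_2K=M_1$. Put $w:=K\mathbf 1$, so that $M_2w=p(X)$.

Any $v\ge0$ with $M_2v=p(X)$ defines a representation $T^v$ with joint distribution $M_2\operatorname{diag}(v)$. Its symbols have the same posteriors as those of $T_2$. Hence $C(v):=I(X;T^v)$ and $R(v):=I(Y;T^v)$ are affine in $v$.

For small $\varepsilon>0$, both $v_\pm:=\mathbf 1\pm\varepsilon(w-\mathbf 1)$ are such vectors. Since $T^{\mathbf 1}=T_2$ is a bottleneck,

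$$
I_Y\big(C(\mathbf 1)\big)=R(\mathbf 1)=\frac{R(v_+)+R(v_-)}2\le\frac{I_Y(C(v_+))+I_Y(C(v_-))}2 .
$$

As $C(\mathbf 1)$ is the average of $C(v_+)$ and $C(v_-)$, strict concavity forces $C(v_\pm)=C(\mathbf 1)$. Both $R(v_\pm)$ are then at most $R(\mathbf 1)$, which is their average, so both equal it. Because $C$ and $R$ are affine, $C(w)=C(\mathbf 1)$ and $R(w)=R(\mathbf 1)$. Thus $T^w$ is a bottleneck of parameter $\lambda_2$.

Dividing each non-zero row of $K$ by its sum gives a channel that post-processes $T^w$ into $T_1$. Proposition 1 completes the proof. □
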